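# A DIFFERENTIABLE PENALTY FUNCTION THAT IS GLOBALLY EXACT UNDER THE MANGASARIAN–FROMOVITZ CONDITION AND A BOUND ON SECOND DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We treat problems with twice continuously differentiable data whose equality and inequality constraints satisfy the Mangasarian–Fromovitz condition on the feasible set. We construct a continuously differentiable penalty function whose parameter has only to exceed the norm of the second derivatives of the data. Given an upper bound on that norm, which may grow with $x$, one function serves on the whole space, with no compactness assumption. Its stationary points are the Kuhn–Tucker points and the infeasible stationary points, if any, of the constraint violation. For a feasible problem, its global minimizers are the solutions. The function has a closed form when the active gradients are linearly independent, and otherwise requires a convex subproblem.

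## 1. INTRODUCTION

The multiplier methods of Hestenes [13] and Powell [20] solve a constrained problem through infinitely many unconstrained ones. Fletcher [10] aimed at a single unconstrained problem by making the multiplier a function of $x$, but the penalty $c$ still had to exceed an unknown threshold. Mukai and Polak [17], for equalities, and Glad and Polak [11], for equalities and inequalities, supplied a test which says when to raise $c$. By the main theorem of [11], $c$ is raised finitely often and all accumulation points are Kuhn–Tucker points, provided that the iterates are bounded. That theorem assumes $C^3$ data, linear independence at feasible and infeasible points, strict complementarity and second order nondegeneracy.

The threshold in [11] depends on the region visited, and there may be none for the whole space. The problem $\min\{x^2/2\mid \arctan x=0\}$ satisfies all the assumptions of [11], and the function used there has derivative

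$$\Big(\frac{c}{1+x^2}-1-3x^2\Big)\arctan x .$$

This function is unbounded below, and it has infeasible stationary points for every $c>1$. A gradient method started far to the right passes the test at each step and diverges. In particular, contrary to a remark in the report [11], compact level sets of the cost do not keep the iterates bounded.

Later work weakened the assumptions. Di Pillo and Grippo [7] confined the iterates to a compact set by a barrier. Lucidi [16] required linear independence only at feasible points, and [6] allowed unbounded feasible sets. Andreani, Fukuda and Silva [1] gave a test of the Glad–Polak type under weaker regularity assumptions. The existence of a global threshold is studied in [8] and, for nondifferentiable penalties, in [15]. Explicit thresholds are known at a solution [9] and, for equalities, on a compact neighborhood of the feasible set [12]. They involve the optimal multipliers, or the smallest singular value of the constraint Jacobian over a region. Such quantities are seldom available in advance.

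In this paper the weight on the constraints, like Fletcher's multiplier, is given by a formula. The difficulty is that the gradient of a variable weight can create stationary points. We avoid them by using the cost only in a neighborhood of the feasible set, whose width is also given by a formula. For $C^2$ data satisfying the Mangasarian–Fromovitz condition at feasible points, we obtain the following.

1. The test function can be taken to be $t(x,c)=H(x)-c$, where $H(x)$ is the norm of the second derivatives of the data. If $H$ is bounded, so is $c$, even on unbounded runs (Theorem 2).
2. Given a majorant of $H$, no test is needed. One function reproduces the Kuhn–Tucker points, the local and global solutions and the boundedness of level sets, on all of $\mathbb R^n$ (Theorem 3). For polynomial data it contains no free parameter.
3. Without a majorant, a restart rule keeps both $c$ and the iterates bounded, provided that one level set of the original problem is bounded (Theorem 4).

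Infeasible stationary points of the constraint violation remain stationary for our function, and are recognized by its sign. There are none under the assumptions of [11]. Section 6 shows that, for formulas using finitely many derivatives at $x$, neither the bound on $H$ nor the constraint qualification can be dropped.

Several ingredients are borrowed. Section 3 uses the multiplier and augmented Lagrangian of [11], and a barrier in the spirit of [7]. Section 4 uses the quadratic upper models of the moving balls method [2], whose subproblem value was studied in [3], and Carroll's inverse barrier [5]. The forward–backward envelope [18, 21] also has a threshold set by curvature alone, but evaluating it requires a projection onto the feasible set. We know of no earlier differentiable penalty function for general nonlinear constraints which has property 2 and is computed from the derivatives of the data at $x$.

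## 2. THE PROBLEM AND THE PARTS OF AN ALGORITHM

Let $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^\ell$. The problem is

$$\min\{f(x)\mid g(x)\le 0,\ h(x)=0\}. \tag{1}$$

**Notation:** Superscripts denote components, primes denote Jacobians, $y_+$ is the positive part of $y$, and $y\circ z$ is the componentwise product. Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $B(x,r)$ is a closed ball. The feasible set is $X$, and $X_\alpha=\{x\in X\mid f(x)\le\alpha\}$. The Lagrangian is $L=f+\langle\lambda,g\rangle+\langle\psi,h\rangle$. The set $\Delta$ of Kuhn–Tucker (K-T) points consists of the $x\in X$ at which $\nabla_xL=0$ for some $(\lambda,\psi)$ with $\lambda\ge0$ and $\langle\lambda,g(x)\rangle=0$. □

**Assumption 1:** $f$, $g$ and $h$ are of class $C^2$. □

**Assumption 2 (Mangasarian–Fromovitz):** At each $x\in X$, $h'(x)$ has full row rank, and some $z$ satisfies $h'(x)z=0$ and $\langle\nabla g^j(x),z\rangle<0$ for all active $j$. □

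Equivalently, $g'(x)^T\lambda+h'(x)^T\psi=0$ has no nonzero solution with $\lambda\ge 0$ supported on the active indices. Both assumptions are in force through Section 5. Put

$$v=\|g_+\|^2+\|h\|^2,\qquad \Gamma=\{x\notin X\mid\nabla v(x)=0\},$$

$$\gamma=\big(\|\nabla f\|^2+\|g'\|_F^2\big)^{1/2},\qquad H=\Big(\|\nabla^2f\|^2+\sum_j\|\nabla^2g^j\|^2+\sum_j\|\nabla^2h^j\|^2\Big)^{1/2}.$$

The independence assumption of [11] implies both Assumption 2 and $\Gamma=\emptyset$.

Let $F(\cdot,c)$ be a family of $C^1$ functions, and let $A(\cdot,c)$ be an iteration map for minimizing $F(\cdot,c)$. We call $A$ *convergent* if, for fixed $c$, all accumulation points of its sequences are stationary. The Armijo gradient method is an example [4].

**Algorithm Model** ([19, 11])

*Step 0:* Choose $x_0$. Set $i=0$, $c=1$.

*Step 1:* While $t(x_i,c)>0$, double $c$.

*Step 2:* If $\nabla_xF(x_i,c)=0$, stop. Otherwise take $x_{i+1}\in A(x_i,c)$, increase $i$ by one and return to Step 1. □

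**Theorem 1** ([19, 11])**:** Let $A$ be convergent, and suppose that

- (T1) $t(\cdot,c)$ is continuous;
- (T2) $\nabla_xF(x,c)=0$ and $t(x,c)\le0$ imply $x\in\Delta$;
- (T3) each point has a neighborhood on which $t(\cdot,c)\le0$ for all large $c$.

Then on a bounded run $c$ changes finitely often, and the last point, or every accumulation point, is in $\Delta$. □

We shall allow a function in the place of the constant $c$.

**Definition 1:** A *gauge* is a $C^1$ function $\mu:\mathbb R^n\to[1,\infty)$ with $\|\nabla\mu\|\le\mu^2$. It is *dominating* if $H\le\mu$ everywhere. □

**Proposition 1:** Each of the following is a dominating gauge.

(i) A constant $c\ge\max\{1,\sup H\}$.

(ii) For polynomial data, $\mu=(1+P)^{1/2}$, where $P$ is the sum of the squared Frobenius norms of all derivative tensors of $f,g^j,h^j$ of order at least two.

(iii) The function given by $1/\mu(x)=\int_{\sqrt{1+\|x\|^2}}^\infty e^{-s}K(s)^{-1}ds$, where $K\ge1$ is continuous and nondecreasing and $H(x)\le K(\|x\|)$. Such a $K$ always exists.

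**Proof:** Case (i) is clear. In (ii), which is a weight of Hörmander's type [14], we have $H^2\le P$. The Cauchy–Schwarz inequality gives $\|\nabla P\|\le2P$, so $\|\nabla\mu\|\le\mu$. In (iii), $1/\mu(x)\le1/K(\|x\|)$ and $\|\nabla(1/\mu)\|\le1$. One may take $K(s)=\max\{1,\max_{B(0,s)}H\}$. □

Two estimates will be used repeatedly. First, $1/\mu$ is 1-Lipschitz, so $\mu\le2\mu(x)$ on $B(x,1/(4\mu(x)))$. Hence, if $H\le\mu$ on $B(x,1/4)$, the vector $\phi=(f,g,h)$ satisfies

$$\|\phi(x+u)-\phi(x)-\phi'(x)u\|\le\mu(x)\|u\|^2\quad\text{for }\|u\|\le \frac1{4\mu(x)}. \tag{2}$$

Second, let $D(x)$ be a $C^1$ matrix of full row rank, $D^+=D^T(DD^T)^{-1}$ and $S=\|D^+\|_F$. Let $\partial$ denote differentiation along a unit vector. Since $S^2=\operatorname{tr}(DD^T)^{-1}$, we have $\partial(S^2)=-2\langle(DD^T)^{-2}D,\partial D\rangle_F$. In terms of singular values, $\|(DD^T)^{-2}D\|_F^2=\sum\sigma_i^{-6}\le S^6$. The Cauchy–Schwarz inequality therefore gives

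$$|\partial(S^2)|\le2S^3\|\partial D\|_F,\qquad |\partial(\gamma^2)|\le2\gamma H. \tag{3}$$

The next definition lists what has to be constructed.

**Definition 2:** An *envelope* for a gauge $\mu$ is a $C^1$ function $E$ on an open set $T\supset X$ with these properties.

- (E1) The function $G$, equal to $\exp(-E)$ on $T$ and to $0$ elsewhere, is $C^1$ on $\mathbb R^n$.
- (E2) $E\le f$ on $X$. On $\Delta$, $E=f$ and $\nabla E=0$.
- (E3) If $x\in T\setminus\Delta$ and $H(x)\le\mu(x)$, then some $u$ satisfies $\langle\nabla E(x),u\rangle<0$ and $\langle\nabla v(x),u\rangle\le-v(x)$.
- (E4) There is a continuous $\rho:T\to[0,1/4]$, vanishing on $\Delta$, with the following property. If $x\in T$ and $H\le\mu$ on $B(x,1/4)$, then some $\tilde x\in X\cap B(x,\rho(x))$ satisfies $f(\tilde x)\le E(x)$.

The associated *penalty function* is

$$F(x,\mu)=v(x)-G(x). \tag{4}$$

□

## 3. THE FUNCTION F UNDER LINEAR INDEPENDENCE

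In this section only, suppose that at each $x\in X$ the gradients of the $h^j$ and of the active $g^j$ are linearly independent. Fix a gauge $\mu$, and let

$$k=(g,h),\qquad D=\begin{pmatrix}g'&\operatorname{diag}g\\ h'&0\end{pmatrix},\qquad b=\begin{pmatrix}\nabla f\\0\end{pmatrix}.$$

The open set $\Omega$ on which $D$ has full row rank contains $X$. On $\Omega$, the multiplier of [11] is $\pi=(\lambda,\psi)=-(D^+)^Tb$. It is the unique minimizer of $\|b+D^T\pi\|^2=\|\nabla_xL\|^2+\|g\circ\lambda\|^2$. Define

$$p=\big(\mu^2+\gamma^2+\|D^+\|_F^2\big)^{1/2},\qquad a=1600\,p^6,$$

$$\Lambda=f+\langle\psi,h\rangle+\frac a2\|h\|^2+\frac1{2a}\big(\|(ag+\lambda)_+\|^2-\|\lambda\|^2\big).$$

Thus $\Lambda$ is the augmented Lagrangian of [11] with the weight $a(x)$. Set

$$T=\{x\in\Omega\mid av<1\},\qquad E=\Lambda-2\log(1-av). \tag{5}$$

Then $F=v-(1-av)_+^2\exp(-\Lambda)$ on $\Omega$, and $F=v$ elsewhere.

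Let $r=(r_g,h)$, where $r_g^j=\max\{g^j,-\lambda^j/a\}$. Direct computation gives

$$\Lambda=f+\langle\pi,r\rangle+\tfrac a2\|r\|^2,\qquad \nabla\Lambda=\nabla f+k'^T(\pi+ar)+\pi'^Tr+\tfrac12\|r\|^2\nabla a. \tag{6}$$

We have $\|\pi\|\le\|D^+\|\gamma\le p^2/2$ and $\|r\|\le\sqrt v+\|\pi\|/a$. Consequently

$$p^3\|r\|\le\tfrac1{40}+\tfrac1{3200}<\tfrac1{36}\quad\text{on }T. \tag{7}$$

Finally, if $(u,\xi)=-D^+y$ with $u\in\mathbb R^n$ and $\xi\in\mathbb R^m$, then

$$\langle\nabla f,u\rangle=\langle\pi,y\rangle,\qquad k'u+(g\circ\xi,0)=-y,\qquad\|(u,\xi)\|\le p\|y\|. \tag{8}$$

**Lemma 1:** The function (5) satisfies (E1) and (E2).

**Proof:** The function $(1-av)_+^2\exp(-\Lambda)$ is $C^1$ on $\Omega$. If $\bar x\notin\Omega$, then $v(\bar x)>0$, and $a(x)\to\infty$ as $x\to\bar x$ in $\Omega$. So $G$ vanishes near $\bar x$, which proves (E1).

The vector $r_g$ minimizes $\langle\lambda,y\rangle+\frac a2\|y\|^2$ over $y\ge g$. On $X$ the choice $y=0$ is allowed, so $E=\Lambda\le f$. On $\Delta$, the K-T multiplier makes $b+D^T\pi$ vanish and hence equals $\pi(x)$. Then $r=0$, $v=0$ and $\nabla v=0$, and (6) gives $E=f$ and $\nabla E=0$. □

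**Lemma 2:** The function (5) satisfies (E3).

**Proof:** Let $x\in T\setminus\Delta$ and $H(x)\le\mu(x)$. If $r=0$, then $x\in X$, $\lambda\ge0$ and $\langle\lambda,g\rangle=0$. Hence $\nabla E=\nabla_xL\ne0$, and $u=-\nabla E$ will do.

Suppose that $r\ne0$. We first bound $\nabla a$ and $\pi'$. Since $\|\partial D\|_F^2\le H^2+\gamma^2\le p^2$, (3) gives $|\partial(p^2)|\le6p^4$. Therefore $\|\nabla a\|\le18p^2a$. The residual $\omega=b+D^T\pi$ satisfies $D\omega=0$ and $\|\omega\|\le\|b\|\le p$. Differentiating $D\omega=0$, we find

$$\partial\pi=-(DD^T)^{-1}(\partial D)\omega-(D^+)^T\big(\partial b+(\partial D)^T\pi\big).$$

Thus $\|\pi'\|\le p^4+p(p+p^3/2)\le3p^4$.

Take $(u,\xi)=-D^+r$. By (7) and (8), $\|(u,\xi)\|\le p\|r\|\le1/(36p^2)$, so $|\langle\nabla a,u\rangle|\le a/2$. For each $j$, either $r_g^j=g^j$ or $\lambda^j+ar_g^j=0$. Hence (6) and (8) yield

$$\begin{aligned}\langle\nabla\Lambda,u\rangle&=-a\|r\|^2-\sum_j(\lambda^j+ar_g^j)r_g^j\xi^j+\langle r,\pi'u\rangle+\tfrac12\|r\|^2\langle\nabla a,u\rangle\\&\le\Big(-a+\frac{p^3}2+\frac a{36}+3p^5+\frac a4\Big)\|r\|^2<0.\end{aligned}$$

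Since $r_g\ge g$ and $|\xi^j|\le1/36$,

$$\langle\nabla v,u\rangle=-2\sum_jg^j_+(r_g^j+g^j\xi^j)-2\|h\|^2\le-v.$$

It follows that $\langle\nabla(av),u\rangle\le-av/2\le0$, and so $\langle\nabla E,u\rangle<0$. □

**Lemma 3:** The function (5) satisfies (E4) with $\rho=2p\|r\|$.

**Proof:** This $\rho$ is continuous and vanishes on $\Delta$. By (7), $\rho\le1/(18p^2)\le1/(4\mu)$. Let $H\le\mu$ on $B(x,1/4)$. For $\|(u,\xi)\|\le\rho$ put

$$R(u,\xi)=k(x+u)-k(x)-k'(x)u-(r_g\circ\xi,0).$$

By (2) and (7),

$$\|R\|\le p\rho^2+\|r\|\rho\le6p^3\|r\|^2\le\|r\|.$$

So $(u,\xi)\mapsto-D^+(r+R(u,\xi))$ maps $B(0,\rho)$ into itself, and has a fixed point by Brouwer's theorem. At that point the second relation in (8) reads

$$g(x+u)=(g(x)-r_g)\circ(\mathbf 1-\xi)\le0,\qquad h(x+u)=0.$$

Thus $\tilde x=x+u$ is feasible. By (2), (8) and (6),

$$f(\tilde x)\le f(x)+\langle\pi,r+R\rangle+p\rho^2\le f(x)+\langle\pi,r\rangle+7p^5\|r\|^2\le\Lambda(x)\le E(x).\qquad\square$$

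## 4. THE FUNCTION F IN THE GENERAL CASE

We now use only Assumptions 1 and 2, so multipliers need not be unique. The symbols $\Omega,a,T,E$ are defined anew. Fix a gauge $\mu$. On the open set $\Omega\supset X$ where $h'$ has full row rank, put

$$S=\|h'^+\|_F,\qquad N=1+\gamma^2+S^2,\qquad a=8\mu N,$$

with $S=0$ if $\ell=0$. Then

$$\mu(1+\gamma S)\le a/8,\qquad\mu S\le a/16. \tag{9}$$

For $\varphi\in\{f,g^1,\dots,g^m\}$ define the model

$$M_\varphi(x,d)=\varphi(x)+\langle\nabla\varphi(x),d\rangle+a(x)\|d\|^2.$$

Let $\tau^0=1-a^2\|d\|^2$, let $\tau^j=-M_{g^j}$ for $j\ge1$, and let $W=\|d\|^2+v(x)$. Define

$$C(x)=\{d\mid h(x)+h'(x)d=0,\ \tau^j(x,d)>0\text{ for }j=0,\dots,m\},$$

$$Q(x,d)=M_f(x,d)+W^2\sum_{j=0}^m\frac1{\tau^j},$$

$$T=\{x\in\Omega\mid C(x)\ne\emptyset\},\qquad E(x)=\inf_{d\in C(x)}Q(x,d). \tag{10}$$

The set $C(x)$ is bounded and convex. The function $w^2/\tau$ is convex for $w\ge0$, $\tau>0$, nondecreasing in $w$ and nonincreasing in $\tau$. Hence $Q(x,\cdot)$ is strongly convex. Each $d\in C(x)$ satisfies $g+g'd\le0$ and $h+h'd=0$, so

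$$\langle\nabla v(x),d\rangle\le-2v(x). \tag{11}$$

Let $\Pi(x,d)=d-h'(x)^+(h(x)+h'(x)d)$. If $d\in C(x)$, then $\Pi(y,d)\in C(y)$ for $y$ near $x$. Therefore $T$ is open and $E$ is upper semicontinuous.

**Lemma 4:** (i) $X\subset T$. On $X$ we have $E\le f$, with equality exactly on $\Delta$.

(ii) For $x\in T\setminus\Delta$, the infimum in (10) is attained at a unique point $d(x)$, and $d(x)\ne0$.

(iii) With $d(x)=0$ on $\Delta$, both $E$ and $d$ are continuous on $T$.

**Proof:** (i) Let $x\in X$, and let $z$ be as in Assumption 2. For small $s>0$, every $\tau^j(x,sz)$ exceeds a fixed positive multiple of $s$. So $sz\in C(x)$ and

$$Q(x,sz)=f(x)+s\langle\nabla f(x),z\rangle+O(s^2).$$

Hence $E(x)\le f(x)$. If $x\notin\Delta$, Farkas' lemma gives a descent direction for $f$ in the linearized cone. Adding to it a small multiple of $z$ and repeating the argument gives $E(x)<f(x)$. If $x\in\Delta$, the K-T conditions give $\langle\nabla f,d\rangle\ge0$ on $C(x)$, so that

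$$Q(x,d)\ge f(x)+a\|d\|^2\quad\text{on }C(x). \tag{12}$$

(ii), (iii) Let $x_i\to x$ in $T$, and let $d_i\in C(x_i)$ satisfy $Q(x_i,d_i)-E(x_i)\to0$. Then $\limsup Q(x_i,d_i)\le E(x)$. Consider any subsequence on which $d_i\to\bar d$.

If $W(x,\bar d)>0$, the $\tau^j(x_i,d_i)$ stay away from zero. So $\bar d\in C(x)$ and $Q(x_i,d_i)\to Q(x,\bar d)=E(x)$. By (12), $x\notin\Delta$.

If $W(x,\bar d)=0$, then $\bar d=0$, $x\in X$ and $\liminf Q(x_i,d_i)\ge f(x)\ge E(x)$. So $Q(x_i,d_i)\to E(x)=f(x)$, and $x\in\Delta$.

In both cases $E(x_i)\to E(x)$. Thus $E$ is continuous, and $\Delta$ is closed by (i). Taking $x_i=x\notin\Delta$ shows that a minimizer exists and has $W>0$. It is unique by strong convexity, and nonzero because $0\in C(x)$ forces $v(x)=0$. The two cases now identify $\bar d$ as $d(x)$, which proves that $d$ is continuous. □

**Lemma 5:** The function (10) is $C^1$ on $T$ and satisfies (E1) and (E2).

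**Proof:** *Points of $T\setminus\Delta$.* The function $\tilde Q(y,d)=Q(y,\Pi(y,d))$ is $C^1$ near $(x,d(x))$. For $y$ near $x$,

$$\tilde Q(y,d(y))-\tilde Q(x,d(y))\le E(y)-E(x)\le\tilde Q(y,d(x))-\tilde Q(x,d(x)).$$

Since $d$ is continuous, $E$ is $C^1$ on $T\setminus\Delta$, with $\nabla E(x)=\nabla_x\tilde Q(x,d(x))$.

At $d=d(x)$, put $\lambda^j=(W/\tau^j)^2$ for $j=0,\dots,m$, and

$$\lambda=(\lambda^1,\dots,\lambda^m),\qquad \kappa=1+\sum_{j=1}^m\lambda^j,\qquad\eta=\sum_{j=0}^m\sqrt{\lambda^j}.$$

Optimality of $d$ gives a $\psi$ with $\nabla_dQ+h'^T\psi=0$, that is,

$$\nabla_xL(x,\lambda,\psi)+(2a\kappa+2a^2\lambda^0+4\eta)\,d=0. \tag{13}$$

Differentiating the identity $h+h'\Pi=0$ shows that $\nabla E=\nabla_x\big(Q+\langle\psi,h+h'd\rangle\big)$, with $d$ and $\psi$ held fixed. Thus

$$\nabla E=\nabla_xL+\nabla^2_{xx}L\,d+(\kappa+2a\lambda^0)\|d\|^2\nabla a+2\eta\nabla v. \tag{14}$$

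For the remaining points we use the following fact. Let $U$ be continuous on an open set, and $C^1$ off a closed subset $Z$. Suppose that at each $\bar x\in Z$,

- $\nabla U(x)\to0$ as $x\to\bar x$ outside $Z$, and
- $U(\hat x)-U(\bar x)=o(\|\hat x-\bar x\|)$ as $\hat x\to\bar x$ in $Z$.

Then $U$ is $C^1$, with zero gradient on $Z$. To see this, apply the mean value theorem between $x$ and a nearest point $\hat x$ of $Z$, which gives $U(x)-U(\bar x)=o(\|x-\bar x\|)$.

*Points of $\Delta$.* Let $x\to\bar x\in\Delta$ with $x\notin\Delta$. Then $d$, $W$ and $\lambda^0$ tend to zero, and so does $\lambda^j$ for each $j$ inactive at $\bar x$. If $(\lambda,\psi)$ were unbounded, dividing (13) by its norm and passing to a limit would contradict Assumption 2. So it is bounded. Since $\nabla v(\bar x)=0$, (13) and (14) give $\nabla E(x)\to0$.

The same normalization bounds the multipliers of the K-T points $\hat x$ near $\bar x$. If $(\bar\lambda,\bar\psi)$ is a multiplier at $\bar x$, then

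$$f(\hat x)\ge L(\hat x,\bar\lambda,\bar\psi)=f(\bar x)+O(\|\hat x-\bar x\|^2).$$

The same holds with the two points exchanged. As $E=f$ on $\Delta$, the fact applies to $U=E$ and $Z=\Delta$. With Lemma 4, this proves (E2).

*The boundary of $T$.* Let $x_i\in T$ tend to $\bar x\notin T$. Then $v(\bar x)>0$. By (11) and $\|d\|<1/a$, we have $2v\le\|\nabla v\|/a$ at $x_i$. So $a(x_i)$ is bounded, and hence $\bar x\in\Omega$.

Let $\beta_i=\sum_j1/\tau^j(x_i,d(x_i))$. Then $\beta_i\to\infty$, for otherwise a limit point of $d(x_i)$ would lie in $C(\bar x)$. For some constant $K_0$ and all large $i$,

$$E(x_i)\ge\beta_i/K_0-K_0,\qquad\|\nabla E(x_i)\|\le K_0\beta_i^2.$$

The first bound follows from $W\ge v$. The second follows from (14), since each $\lambda^j$ is $O(\beta_i^2)$ and, by (13), so is $\psi$. Therefore $G(x_i)\to0$ and $\nabla G(x_i)\to0$. The fact applies to $U=G$ and $Z=\mathbb R^n\setminus T$, and gives (E1). □

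**Lemma 6:** The function (10) satisfies (E3) with $u=d(x)$, and (E4) with $\rho=2\|d(x)\|$.

**Proof:** (E3) Let $d=d(x)\ne0$ and $H(x)\le\mu(x)$. By (3), $\|\nabla N\|\le2(\gamma+S^3)\mu\le2N^2\mu$. Hence $\|\nabla a\|\le24\mu^2N^2=\frac38a^2$.

We move the base point toward $x+d$, setting $x_s=x+sd$ and $d_s=\Pi(x_s,(1-s)d)$. A dot will denote the derivative at $s=0$. We have $\dot d_s=-d+q$, where $q=-h'^+h''[d,d]$. By (9) and $a\|d\|<1$,

$$\|q\|\le\mu S\|d\|^2\le\tfrac1{16}\|d\|,\qquad(\|d_s\|^2)^{\textstyle\cdot}\le-\tfrac{15}8\|d\|^2,\qquad\dot a\le\tfrac38a.$$

The linear part of $M_\varphi(x_s,d_s)$ has derivative

$$\langle d,\nabla^2\varphi\,d\rangle+\langle\nabla\varphi,q\rangle\le\mu(1+\gamma S)\|d\|^2\le\tfrac18a\|d\|^2.$$

Therefore

$$\dot M_\varphi\le-\tfrac{11}8a\|d\|^2,\qquad\dot\tau^0\ge\tfrac98a^2\|d\|^2.$$

So every $\dot\tau^j$ is positive, while $\dot W<0$ by (11). It follows that $\dot Q\le\dot M_f<0$. Since $E(x_s)\le Q(x_s,d_s)$ for small $s$, with equality at $s=0$, we get $\langle\nabla E,d\rangle<0$. The inequality for $v$ follows from (11).

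(E4) The function $\rho$ is continuous and vanishes on $\Delta$, where we take $\tilde x=x$. Elsewhere $\rho<2/a\le1/(4\mu)$. For $\|q\|\le\|d\|$ put

$$R(q)=h(x+d+q)-h(x)-h'(x)(d+q).$$

By (2) and (9), $\|h'(x)^+R(q)\|\le4\mu S\|d\|^2\le\|d\|$. Brouwer's theorem gives a $q$ with $q=-h'(x)^+R(q)$. Then $\tilde x=x+d+q$ satisfies $h(\tilde x)=0$, and

$$\varphi(\tilde x)\le\varphi(x)+\langle\nabla\varphi(x),d\rangle+4\mu(1+\gamma S)\|d\|^2\le M_\varphi(x,d).$$

Since $M_{g^j}<0$ and $M_f\le Q=E(x)$, the point $\tilde x$ is as required. □

## 5. THE TEST FUNCTION t AND GLOBAL EXACTNESS

From now on $F$ is given by (4), with the envelope (10) or, under linear independence, with either (5) or (10). It is $C^1$ on $\mathbb R^n$ for every gauge. For a starting point $x_0$, define

$$Z_0=\begin{cases}X_{f(x_0)}&\text{if }x_0\in X,\\ \{x\mid v(x)\le v(x_0)\}&\text{otherwise.}\end{cases}$$

**Lemma 7:** Let $\mu$ be any gauge, and write $F=F(\cdot,\mu)$.

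(i) $F\le-e^{-f}$ on $X$, with equality on $\Delta$.

(ii) Let $H(x)\le\mu(x)$. Then $\nabla F(x)=0$ if and only if $x\in\Delta\cup\Gamma$. If $x\in\Gamma$, then $F(x)=v(x)>0$.

(iii) Let $H\le\mu$ on $B(x,1/4)$. If $F(x)\le-e^{-\alpha}$, then $x$ is within distance $1/4$ of $X_\alpha$. If $F(x)\le F(x_0)$, then $x$ is within distance $1/4$ of $Z_0$.

**Proof:** Part (i) follows from (E2).

(ii) On $T$ we have $\nabla F=\nabla v+e^{-E}\nabla E$, which vanishes on $\Delta$. If $x\in T\setminus\Delta$, then (E3) shows that $\nabla F(x)\ne0$ and that $x\notin\Gamma$. If $x\notin T$, then $x$ is infeasible and minimizes $G$. So $F(x)=v(x)$ and $\nabla F(x)=\nabla v(x)$.

(iii) If $F(x)\le-e^{-\alpha}$, then $x\in T$ and $E(x)\le\alpha$, and (E4) applies. With (i), this also proves the second claim for $x_0\in X$. Now let $x_0\notin X$. If $x\in T$, then $x$ is within $1/4$ of $X\subset Z_0$ by (E4). If $x\notin T$, then $v(x)=F(x)\le F(x_0)\le v(x_0)$. □

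The main results follow. The first uses the constant gauges $\mu\equiv c\ge1$.

**Theorem 2:** Let Assumptions 1 and 2 hold, and define

$$t(x,c)=H(x)-c.$$

(i) Where $t(x,c)\le0$, we have $\nabla_xF(x,c)=0$ if and only if $x\in\Delta\cup\Gamma$. If $\Gamma=\emptyset$, then $t$ satisfies (T1)–(T3).

(ii) In the Algorithm Model, $c\le\max\{1,2\sup_iH(x_i)\}$ throughout.

(iii) Let $A$ be convergent and $\sup_iH(x_i)<\infty$. Then the last point, or every accumulation point, is in $\Delta\cup\Gamma$. The supremum is finite on every bounded run, and on every run if the second derivatives of the data are bounded.

**Proof:** Part (i) follows from Lemma 7(ii) and the continuity of $H$. Part (ii) holds because $c$ is doubled only when $c<H(x_i)$. In (iii), $c$ is eventually constant, and from then on $H(x_i)\le c$. The last point, or any accumulation point, is thus stationary and satisfies $t\le0$, so (i) applies. □

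**Theorem 3:** Let Assumptions 1 and 2 hold, let $\mu$ be a dominating gauge, and write $F=F(\cdot,\mu)$.

(i) The set of stationary points of $F$ in $\mathbb R^n$ is $\Delta\cup\Gamma$. Moreover $F=-e^{-f}<0$ on $\Delta$, and $F>0$ on $\Gamma$.

(ii) The local solutions of (1) are exactly the local minimizers of $F$ at which $F<0$.

(iii) For every real $\alpha$,

$$X_\alpha\subset\{x\mid F(x)\le-e^{-\alpha}\}\subset X_\alpha+B(0,1/4).$$

(iv) If $X\ne\emptyset$, then $\inf F=-\exp(-\inf_Xf)$, and the global minimizers of $F$ are exactly the global solutions of (1).

(v) If $Z_0$ is bounded, a convergent descent method applied to $F$ from $x_0$ produces a bounded sequence. Its last point, or every accumulation point, is in $\Delta\cup\Gamma$, and is in $\Delta$ if $x_0\in X$.

**Proof:** Parts (i), (iii) and (v) follow from Lemma 7. For the last claim of (v), note that $F(x_0)<0$ when $x_0\in X$.

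(ii) A local solution $\bar x$ is in $\Delta$ by Assumption 2. As $x\to\bar x$, the point $\tilde x$ of (E4) tends to $\bar x$. So for $x$ near $\bar x$,

$$F(x)\ge-e^{-E(x)}\ge-e^{-f(\tilde x)}\ge-e^{-f(\bar x)}=F(\bar x).$$

Conversely, a local minimizer $\bar x$ of $F$ with $F(\bar x)<0$ is in $\Delta$ by (i). Nearby feasible points then satisfy $-e^{-f(x)}\ge F(x)\ge F(\bar x)=-e^{-f(\bar x)}$.

(iv) The value of the infimum follows from (iii). By Lemma 7(i), each global solution attains it. A global minimizer of $F$ has $F<0$, so by (i) it lies in $\Delta$ and has $f=\inf_Xf$. □

By Proposition 1, a dominating gauge always exists, and it is explicit for polynomial data. When none is known, the iterates can still be kept bounded.

**Theorem 4:** Let Assumptions 1 and 2 hold, and let $Z_0$ be bounded. Let $A$ be a convergent descent method with steps of length at most one. In the Algorithm Model, use the test function $\max\{H(x),\|x-x_0\|\}-c$, and return to $x_0$ whenever $c$ is doubled. Put

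$$c^*=\max_{x\in Z_0+B(0,3/2)}\max\{1,H(x),\|x-x_0\|\}.$$

Then $c<2c^*$ throughout, and the iterates are bounded. The last point, or every accumulation point, is in $\Delta\cup\Gamma$, and is in $\Delta$ if $x_0\in X$.

**Proof:** Consider a run from $x_0\in Z_0$ with $c\ge c^*$. If $x_i$ is within $1/4$ of $Z_0$, then $B(x_{i+1},1/4)\subset Z_0+B(0,3/2)$, where $H\le c$. By Lemma 7(iii), $x_{i+1}$ is also within $1/4$ of $Z_0$. So the test never fails on this run, and $c$ is doubled only while $c<c^*$.

After the last doubling, all iterates satisfy $\|x_i-x_0\|\le c$, $H(x_i)\le c$ and $F(x_i,c)\le F(x_0,c)$. Parts (i) and (ii) of Lemma 7 complete the proof. □

## 6. THE NEED FOR THE HYPOTHESES

Let $j^r\varphi(x)$ be the list of the partial derivatives of $\varphi$ at $x$ of orders $0,\dots,r$. For a constant gauge, our $F(x)$ depends only on $j^1f(x)$, $j^1g(x)$ and $j^1h(x)$, as does the function of [11]. We first show that no such formula, of any fixed order, works without a restriction on the derivatives of the data.

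**Proposition 2:** Let $n\ge2$, $m=0$, and let $h$ be a nonzero linear function. There are no integer $r$ and continuous function $\Phi(x,y)$, differentiable where $h(x)\ne0$, such that for every polynomial $f$ the stationary points of $F(x)=\Phi(x,j^rf(x))$ are exactly the K-T points.

**Proof:** Suppose that $\Phi$ exists, and index the entries of $y$ by multi-indices. Assume first that some $\Phi_\alpha=\partial\Phi/\partial y_\alpha$ is nonzero at a point $(x,y)$ with $h(x)\ne0$. Choose the point and $\alpha$ so that $q=|\alpha|$ is maximal. Then, where $h\neq0$, $\Phi$ does not depend on the entries of order above $q$.

For any polynomial $f$ whose derivatives at $x$ agree with $y$ up to order $q$,

$$\partial_iF(x)=b_i+\sum_{|\alpha|=q}\Phi_\alpha\,\partial_i\partial^\alpha f(x),\qquad i=1,\dots,n,$$

with fixed numbers $b_i$ and $\Phi_\alpha$. The sums define a linear map from the derivatives of order $q+1$ to $\mathbb R^n$. If $u$ is orthogonal to its range, then $\langle u,\xi\rangle\sum_{|\alpha|=q}\Phi_\alpha\xi^\alpha$ is the zero polynomial in $\xi$, so $u=0$. The map is therefore onto, and some $f$ makes the infeasible point $x$ stationary. This is a contradiction.

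Hence $\Phi$ is independent of $y$ where $h\ne0$, and by continuity everywhere. But the origin is a K-T point for $f=0$, and is not one for a linear $f$ which is not a multiple of $h$. □

Next, for such formulas, Assumption 2 in Theorem 3(iv) cannot be weakened to a condition that also admits all affine constraints. Constant positive linear dependence and the error bound condition are of this kind.

**Proposition 3:** Let $n=1$, $m=2$, $\ell=0$, let $\theta$ be strictly increasing, and let $F(x)=\Phi(x,j^rf(x),j^rg(x))$ for some function $\Phi$. Suppose that $\inf F=\theta(\inf_Xf)$ for every $C^\infty$ problem with $H\le1$ and finite optimal value whose constraints are affine or satisfy Assumption 2. Then $F$ is discontinuous for the problem $\min\{0\mid x\le0,\ -x\le0\}$.

**Proof:** Fix $\hat x>0$ and a large $R$. Choose $C^\infty$ functions $f$ and $g^1$, with second derivatives at most $1/2$ in absolute value, such that

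- $f=0$ near $\hat x$, and $f=1$ on $[R,\infty)$;
- $g^1(x)=x$ on $[\hat x/2,R]$;
- $g^1$ is convex to the left of this interval, with $g^1(0)>0$;
- $g^1$ is concave to the right of it and tends to $-\infty$.

With $g^2(x)=-x$, the feasible set is $[R',\infty)$ for some $R'>R$, and $(g^1)'(R')<0$. So Assumption 2 holds, $H\le1$, and the optimal value is $1$.

These data agree near $\hat x$ with those of the affine problem. The function $F$ of the affine problem therefore satisfies $F(\hat x)\ge\theta(1)$. The mirror-image construction gives the same for $\hat x<0$. Since $\inf F=\theta(0)<\theta(1)$, we must have $F(0)=\theta(0)$, and $F$ is discontinuous at $0$. □

## 7. CONCLUSION

Under the Mangasarian–Fromovitz condition, an upper bound on second derivatives suffices to replace problem (1) by one continuously differentiable unconstrained problem on the whole space. The only additional stationary points are the infeasible stationary points of the constraint violation. If no bound is known, comparing $c$ with $H(x_i)$ serves as the test.

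As in [11], the gradient of $F$ uses second derivatives. Formula (5) requires the inverse of the matrix that already occurs there, while formula (10) requires the exact solution of a convex problem. The weight $a(x)$ is a fixed function of $x$ once the gauge is chosen, but it can be large. We have not optimized the constants, and we make no claim about conditioning or rates of convergence.
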